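# Dead time in the optimal control of infinitely delayed stochastic systems, and a Titchmarsh theorem for quasi-analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study finite-horizon control of stochastic evolution equations with infinite delay, in which the dynamics and the cost see the control only through $v_d(t)=\int K(t,\theta)v(t-\theta)\,\alpha(d\theta)$. Here $\alpha$ is an arbitrary finite signed measure, whose support begins at a point $\delta$ before the horizon. Suppose that the control is unconstrained, and that the bounded deterministic kernel $K$ is invertible and quasi-analytic (for instance, real analytic) near $\theta=\delta$. For Lipschitz dynamics and continuous costs of quadratic growth, we prove that the value equals that of the problem with the single point delay $\delta$. We also prove that the nonlocal maximum condition is equivalent to a pointwise one. Both results rest on an extension of Titchmarsh's convolution theorem to variable kernels. Within the strongly log-convex Denjoy–Carleman scale, all three statements hold exactly for the quasi-analytic classes. In every other class they fail for a positive kernel and a positive measure. Finally, for quasi-analytic kernels as above, every uniformly convex linear-quadratic (LQ) problem has an optimal control if and only if $\alpha$ has an atom at $\delta$.

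## 1 Introduction.

A decision taken in a system with memory is rarely felt at once. Investment, medication and emissions act over a whole range of lags, and the distribution of these lags is often the least known part of a model. It is natural to ask which features of this distribution limit what a controller can achieve.

The stochastic maximum principle has been extended to increasingly general delays in the control. Chen and Wu [4] treated a point delay. Guatteri and Masiero [8] and Liu, Song and Wang [13] allowed a general finite measure on a bounded window. Cheng [5] allowed a finite signed measure on the whole half-line, weighted by a kernel that depends on time. For LQ problems with delayed controls, see Lefebvre and Miller [12] and Meng, Wang and Zhang [14]. For control under delayed information, see Saporito and Zhang [16].

The maximum principles for general measures describe an optimal control through an integral over all future times. They do not identify the best achievable cost, and they do not say whether an optimal control exists. We address both questions for the system of [5],

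$$
\begin{cases}
dX(t)=b(t,X_t,v_d(t))\,dt+\sigma(t,X_t,v_d(t))\,dW(t), & t\in[0,T],\\
X(t)=\gamma(t),\quad v(t)=\varphi(t), & t\le 0,
\end{cases}\tag{1.1}
$$

where $X$ takes values in a Hilbert space, $X_t$ is its entire past, and

$$
v_d(t)=\int_{[0,\infty)}K(t,\theta)\,v(t-\theta)\,\alpha(d\theta).\tag{1.2}
$$

The cost is

$$
J(v)=\mathbb E\Big[\int_0^T l(t,X_t,v_d(t))\,dt+h(X(T))\Big].\tag{1.3}
$$

We allow operator-valued kernels; [5] has $K(t,\theta)=\phi(t-\theta,t)I$. If $\mathcal H_v$ is the control derivative of the Hamiltonian along an optimal control $u$ with values in a convex set $U$, the necessary condition of [5] reads

$$
\Big\langle E_t\int_{[0,T-t]}K(t+\theta,\theta)^*\,\mathcal H_v(t+\theta)\,\alpha(d\theta),\ v-u(t)\Big\rangle\ge0,\qquad v\in U.\tag{1.4}
$$

Call $\delta=\min\operatorname{supp}\alpha$ the *dead time*, and assume $\delta<T$. No control can react to the noise in less time than $\delta$. We determine when this is the only limitation. In the following summary, $K$ is deterministic and bounded, and $K(t,\delta)$ is invertible.

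- **A Titchmarsh theorem with a variable kernel.** Let $f*_\Phi g$ be the image of $\Phi(s,\theta)f(ds)g(d\theta)$ under $(s,\theta)\mapsto s+\theta$. For arbitrary nonzero finite measures with supports bounded below, we prove
$$
\min\operatorname{supp}(f*_\Phi g)=\min\operatorname{supp}f+\min\operatorname{supp}g,\tag{1.5}
$$
provided that $\Phi$ is quasi-analytic and bounded below near the corner of the supports (Theorem 3.1).

- **Reduction to the dead time.** If $K$ is quasi-analytic near $\theta=\delta$ and the control is unconstrained, the value of (1.1)–(1.3) is that of the problem with point delay $\delta$ (Theorem 4.6). No convexity is needed, and nothing is assumed about the sign or regularity of $\alpha$. Condition (1.4) is then equivalent to $E_t[\mathcal H_v(t+\delta)]=0$ (Theorem 4.7).

- **Quasi-analyticity is the exact threshold.** In each non-quasi-analytic class of Definition 2.1, all these conclusions fail for a scalar kernel between $1/2$ and $3/2$ and a measure with positive density (Theorems 3.2 and 4.8). In particular, they fail for $C^\infty$ and Gevrey kernels.

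- **Solvability of the LQ problem.** For quasi-analytic $K$ and unconstrained controls, we characterize the minimizing sequences. An optimal control exists for all uniformly convex data exactly when $\alpha(\{\delta\})\neq0$ (Theorem 5.1). This also corrects the formula in [5, Section 5]; see Remark 5.2.

For $\Phi\equiv1$, (1.5) is Titchmarsh's theorem [17]. Extensions such as Domar's [6] keep the translation invariance. For variable kernels, the classical method converts a Volterra equation of the first kind into one of the second kind (see [3]). That method needs little smoothness of the kernel, but it needs a prescribed behaviour of $\alpha$ at $\delta$, such as an atom or a power law. We know of no earlier result that covers arbitrary measures and general analytic kernels. On the control side, the question of the best performance with unlimited effort goes back to Kwakernaak and Sivan [11].

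A related contrast between analytic and smooth weights is known for Radon transforms (Boman and Quinto [2], Boman [1]). There one integrates over an open set of directions. Here only the lines $s+\theta=t$ are available, and the product structure of the measure must be used instead. We do this by finding points near which two Laplace transforms both behave like exponentials, in the spirit of Wiman–Valiron theory [9]. Our counterexample borrows from [1] the idea of building the weight from the function that it must annihilate.

Section 2 collects the analytic tools. Section 3 proves the support theorem and its converse. Section 4 applies them to the control problem, and Section 5 treats the LQ case.

## 2 Preliminary.

### 2.1 Notations and Functional Spaces.

Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions and carry an $m$-dimensional $\{\mathcal F_t\}$-Brownian motion $W$. Put $\mathcal F_t=\mathcal F_0$ for $t<0$ and $E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The state space $H$ and the control space $\mathcal U\ne\{0\}$ are real separable Hilbert spaces. We use the following spaces.

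- $\mathcal M^2$ is the Hilbert space of progressively measurable $\mathcal U$-valued processes on $[0,T]$ with $\|v\|^2=\mathbb E\int_0^T\|v(t)\|^2dt<\infty$.
- For a fixed $\lambda>0$, $C_\lambda$ is the space of continuous $x:(-\infty,0]\to H$ such that $e^{\lambda\theta}x(\theta)\to0$ as $\theta\to-\infty$. Its norm is $\|x\|_\lambda=\sup_\theta e^{\lambda\theta}\|x(\theta)\|$. We write $X_t(\theta)=X(t+\theta)$.

Vector measures have finite total variation. Hilbert spaces are complexified when Laplace transforms are taken. Positive constants $C,c$ may change from line to line.

### 2.2 Denjoy–Carleman classes.

**Definition 2.1.** A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ whose quotients $\mu_k=M_k/M_{k-1}$ satisfy the strong log-convexity condition

$$
1\le\mu_1\le\mu_2/2\le\mu_3/3\le\cdots.
$$

It is *quasi-analytic* if $\sum_k1/\mu_k=\infty$. A Banach-valued function is *of class $C\{M\}$ near* a compact set $S\subset\mathbb R^2$ if there is a smooth function $\Phi$ on an open neighbourhood of $S$ that agrees with it wherever both are defined and satisfies, for some $A$,

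$$
\|\partial^\beta\Phi\|\le A^{|\beta|+1}M_{|\beta|}\qquad\text{for all }\beta.
$$

These classes are invariant under affine changes of variables. The choice $\mu_k=k$ gives the real analytic functions, and $\mu_k=k\log(e+k)$ gives a larger quasi-analytic class. The choices $\mu_k=k\log^2(e+k)$ and $\mu_k=k^r$ with $r>1$ are not quasi-analytic.

For $x>0$ put

$$
n(x)=\#\{k\ge1:\mu_k\le x\},\qquad
\omega(x)=\sup_{k\ge0}\log\frac{x^k}{M_k}=\int_0^x n(t)\,\frac{dt}{t}.
$$

Directly from these definitions,

$$
n(x)\le x,\qquad n(x)\le\omega(ex),\qquad \lim_{x\to\infty}\frac{\omega(x)}{\log x}=\infty,\qquad \int_1^\infty\frac{n(t)}{t^2}\,dt=\sum_k\frac1{\mu_k}.\tag{2.1}
$$

**Lemma 2.2.** *For $0<y\le x$ and $A\ge1$,*

$$
\frac{n(x)}x\le\frac{n(y)+1}{y},\qquad \omega(Ax)\le2A\,\omega(x)+A\mu_1.\tag{2.2}
$$

**Proof.** Put $j=n(y)+1$ and $k=n(x)$. The first inequality is clear if $j>k$. Otherwise it follows from $y<\mu_j\le j\mu_k/k\le jx/k$.

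It gives $n(At)\le2A\,n(t)$ for $t\ge\mu_1$, while $n(At)\le At$ for $t<\mu_1$. Integration against $dt/t$ over $(0,x)$ gives the second inequality. ∎

Let $T_k(s)=\cos(k\arccos s)$ be the Chebyshev polynomials.

**Lemma 2.3.**

(i) *For $k\ge1$, $j\ge0$ and real $|s|\le1/10$, we have $|T_k^{(j)}(s)|\le(2ek)^j$.*

(ii) *If $\Phi$ is defined on $[-1,1]^2$ and is of class $C\{M\}$ near this square, then*

$$
\Phi(s,\theta)=\sum_{k,l\ge0}c_{kl}T_k(s)T_l(\theta),\qquad \|c_{kl}\|\le Ce^{-c\,\omega(k)-c\,\omega(l)},
$$

*for some $C,c>0$, where $\omega(0)=0$.*

**Proof.** (i) Only $1\le j\le k$ needs proof. On the disc $|\zeta|\le3/5$ we have $|\arccos'\zeta|\le2$, so $|T_k(\zeta)|\le e^{2k|\operatorname{Im}\zeta|}$. Cauchy's estimate with radius $j/(2k)$ gives

$$
|T_k^{(j)}(s)|\le j!\,e^j(2k/j)^j\le(2ek)^j.
$$

(ii) The derivatives of the cosine are bounded by $1$, and $M_j/j!$ is nondecreasing. Hence Faà di Bruno's formula bounds the $N$-th derivative of $\Phi(\cos\vartheta_1,\cos\vartheta_2)$ in either variable by

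$$
\sum_{j=1}^N A^{j+1}M_j\frac{N!}{j!}\binom{N-1}{j-1}\le A(1+A)^NM_N.
$$

Integrate by parts in the Fourier coefficients and optimize over $N$. This gives $\|c_{kl}\|\le C\exp\big(-\omega(\max(k,l)/(1+A))\big)$. The claim follows from (2.2). ∎

### 2.3 Laplace transforms.

For $\operatorname{Re}z>0$ and $\operatorname{Re}\zeta=a>0$ define

$$
G(z,\zeta)=\frac1a\log\Big|\frac{z+\bar\zeta}{z-\zeta}\Big|=\frac1{2a}\log\Big(1+\frac{4a\operatorname{Re}z}{|z-\zeta|^2}\Big).\tag{2.3}
$$

For $a=0$ let $G(z,\zeta)=2\operatorname{Re}z/|z-\zeta|^2$. These formulas give

$$
0\le G(z,\zeta)\le\min\Big\{\frac2{|z-\zeta|},\frac{2\operatorname{Re}z}{|z-\zeta|^2}\Big\},\qquad
\Big|\frac{\partial G}{\partial\operatorname{Im}z}\Big|\le\frac{4\operatorname{Re}z}{|z-\zeta|^3}.\tag{2.4}
$$

Along a segment in the open right half-plane that avoids $\zeta$,

$$
G(z,\zeta)-G(z+w,\zeta)=\operatorname{Re}\int_z^{z+w}\frac{2\,dv}{(v+\bar\zeta)(v-\zeta)}.\tag{2.5}
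$$

**Lemma 2.4.** *Let $f$ be a Hilbert-valued measure on $[0,\infty)$ with total variation at most $1$ and $0\in\operatorname{supp}f$. Put $F(z)=\int e^{-zs}f(ds)$. There is a positive measure $\nu$ on $\{\operatorname{Re}\zeta\ge0\}$ such that*

$$
\log\|F(z)\|=-\int G(z,\zeta)\,\nu(d\zeta)\quad(\operatorname{Re}z>0),\qquad \int\frac{\nu(d\zeta)}{1+|\zeta|^2}<\infty.
$$

**Proof.** The function $u=\log\|F\|$ is subharmonic, nonpositive and not identically $-\infty$. By the Riesz decomposition theorem (see [15]), $-u$ is a Green potential plus a nonnegative harmonic function. By the Herglotz theorem, the latter is $c_0\operatorname{Re}z$ plus the Poisson integral of a positive measure, with $c_0\ge0$. Thus

$$
-u(z)=c_0\operatorname{Re}z+\int G(z,\zeta)\,\nu(d\zeta).
$$

The integrability of $\nu$ follows from $G(z,\zeta)\ge2\operatorname{Re}z/|z+\bar\zeta|^2$, used at a point where $u$ is finite.

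Finally, $\|F(z)\|\le e^{-c_0\operatorname{Re}z}$. By the Paley–Wiener theorem, $f$ is supported in $[c_0,\infty)$. Hence $c_0=0$. ∎

## 3 Supports of convolutions with a variable kernel.

### 3.1 The support theorem and its converse.

Let $E,E'$ be separable Hilbert spaces. Let $f$ be a nonzero $E$-valued measure and $g$ a nonzero finite scalar measure on $\mathbb R$. Assume that their supports are bounded below, and put $a=\min\operatorname{supp}f$ and $b=\min\operatorname{supp}g$. For a bounded, strongly measurable $\Phi:[a,\infty)\times[b,\infty)\to\mathcal L(E,E')$, define

$$
(f*_\Phi g)(S)=\iint\mathbf 1_S(s+\theta)\,\Phi(s,\theta)\,f(ds)\,g(d\theta).
$$

If $f$ has a density, also written $f$, then $f*_\Phi g$ has the density $\int\Phi(t-\theta,\theta)f(t-\theta)\,g(d\theta)$.

**Theorem 3.1.** *Let $M$ be quasi-analytic. Suppose that $\Phi$ is of class $C\{M\}$ near $(a,b)$, and that $\|\Phi(a,b)e\|\ge c\|e\|$ for some $c>0$ and all $e\in E$. Then*

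$$
\min\operatorname{supp}(f*_\Phi g)=a+b.
$$

**Theorem 3.2.** *Let $M$ be a weight sequence that is not quasi-analytic, and let $T>0$. There are real continuous functions $f,g$ on $[0,T]$, with $0\in\operatorname{supp}f$ and $g>0$ on $(0,T]$, and a function $\Phi:[0,T]^2\to[1/2,3/2]$ of class $C\{M\}$ near $[0,T]^2$, such that*

$$
\int_0^t\Phi(t-\theta,\theta)\,f(t-\theta)\,g(\theta)\,d\theta=0,\qquad0\le t\le T.
$$

**Remark 3.3.** The lower bound on $\Phi(a,b)$ cannot be dropped, since $\int_0^t(2t-3s)s\,ds=0$.

Theorem 3.1 also applies to the weighted deautoconvolution problem of [7]. Let $\Phi$ be scalar, symmetric, nowhere zero and quasi-analytic near $[0,1]^2$. If $f_1,f_2\in L^1(0,1)$ satisfy $f_1*_\Phi f_1=f_2*_\Phi f_2$ on $[0,2]$, then $(f_1-f_2)*_\Phi(f_1+f_2)=0$. Hence $f_1=\pm f_2$.

### 3.2 Proof of the support theorem.

We look for points $z$ far to the right at which the normalized measures $e^{-zs}f(ds)$ and $e^{-z\theta}g(d\theta)$ act on $C\{M\}$ almost as point masses at the origin. Their total variations may be very large, so this has to be read from their Laplace transforms. Quasi-analyticity is used only in the next lemma.

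**Lemma 3.4.** *Let $M$ be quasi-analytic and $0<\eta<1$. Let $F_1,F_2$ be the Laplace transforms of two measures as in Lemma 2.4. There are sequences $x=x_p\to\infty$, $z=z_p$ with $|z-x|\le x/4$, and $\varrho=\varrho_p\to0$, such that*

$$
0\le\varrho\le C\eta\,n(2x)/x,\tag{3.1}
$$

*and each of the functions $u=\log\|F_1\|$ and $u=\log\|F_2\|$ has the following properties.*

(a) *$u(z)=o(x)$.*

(b) *There are real numbers $s_p\to0$ such that, for $|w|\le x/4$,*
$$u(z+w)-u(z)\le-s_p\operatorname{Re}w+C\varrho|w|.$$

(c) *If $R\ge x$ and $\xi\in[-R,R]$, then $u(z+i\xi)-u(z)\le C\eta\,\omega(2R)$.*

*The constants $C$ are absolute.*

**Proof.** *Choice of $x$.* Let $\bar\nu$ be the sum of the two measures given by Lemma 2.4, and put

$$
\varrho(t)=\int\min\{t^{-2},\,t|\zeta|^{-3}\}\,\bar\nu(d\zeta),\qquad t\ge1.
$$

By Tonelli's theorem,

$$
\int_1^\infty\varrho(t)\,\frac{dt}t\le C\int\frac{\bar\nu(d\zeta)}{1+|\zeta|^2}<\infty.
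$$

Moreover $\varrho(t)\ge\varrho(x)/4$ for $x\le t\le2x$. Therefore $\varrho(x)\to0$ as $x\to\infty$.

By (2.1) and quasi-analyticity, the function

$$
y\mapsto\int_1^y\Big(\eta\,\frac{n(t)}t-\varrho(t)\Big)\frac{dt}t
$$

tends to $+\infty$. As in the rising sun lemma, let $x=x_p$ be a point where it attains its minimum on $[p,\infty)$. Then

$$
\int_x^y\varrho(t)\,\frac{dt}t\le\eta\int_x^y\frac{n(t)}{t^2}\,dt\qquad\text{for all }y\ge x.\tag{3.2}
$$

Put $\varrho=\varrho(x)$. Taking $y=2x$ gives (3.1).

*Choice of $z$.* For every $\zeta$, the mean of $1/|z-\zeta|$ over the disc $|z-x|\le x/4$ is at most $8/x$. So this disc contains a point $z$ with

$$
\int_{|\zeta|<4x}\frac{\bar\nu(d\zeta)}{|z-\zeta|}\le\frac8x\,\bar\nu\{|\zeta|<4x\}\le Cx\varrho.\tag{3.3}
$$

Now let $u$ be either function, and let $\nu\le\bar\nu$ be its measure. Put

$$
s_p=2\int_{|\zeta|\ge4x}|\zeta|^{-2}\,\nu(d\zeta).
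$$

Then $s_p\to0$.

*Proof of (a).* By (2.4) and (3.3), $0\le-u(z)\le Cx(\varrho+s_p)$.

*Proof of (b).* We estimate the integrand in

$$
u(z+w)-u(z)=\int\big[G(z,\zeta)-G(z+w,\zeta)\big]\,\nu(d\zeta).
$$

The segment from $z$ to $z+w$ lies in the disc of centre $x$ and radius $x/2$.

- If $|\zeta|\ge4x$, then (2.5) shows that the integrand is $-2|\zeta|^{-2}\operatorname{Re}w+O(x|w||\zeta|^{-3})$.
- If $|\zeta|<4x$ and $\operatorname{Re}\zeta\le x/4$, then (2.5) bounds it by $16|w|/x^2$.
- If $|\zeta|<4x$ and $\operatorname{Re}\zeta>x/4$, then (2.3) and $\log(1+r)\le r$ bound it from above by $\frac4x\big(\frac{2|w|}x+\frac{|w|}{|z-\zeta|}\big)$.

In the last two cases $|z-\zeta|\le6x$, so the bound is at most $C|w|/(x|z-\zeta|)$. Integration and (3.3) give (b).

*Proof of (c).* For $|\zeta|<6R$ we discard the nonpositive term $-G(z+i\xi,\zeta)$. For $|\zeta|\ge6R$ we use the derivative bound in (2.4). With (3.3) this gives

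$$
u(z+i\xi)-u(z)\le Cx\int\pi(\zeta)\,\bar\nu(d\zeta),\qquad
\pi(\zeta)=\begin{cases}x^{-2},&|\zeta|<4x,\\ |\zeta|^{-2},&4x\le|\zeta|<6R,\\ R|\zeta|^{-3},&|\zeta|\ge6R.\end{cases}
$$

In each case

$$
\pi(\zeta)\le C\int_x^{2R}\min\{t^{-2},t|\zeta|^{-3}\}\,\frac{dt}t,
$$

as one sees by restricting $t$ to $[x,2x]$, $[|\zeta|/4,|\zeta|/3]$ and $[R,2R]$, respectively. By (3.2),

$$
u(z+i\xi)-u(z)\le C\eta\,x\int_x^{2R}\frac{n(t)}{t^2}\,dt\le C\eta\,\omega(2R).\qquad∎
$$

**Lemma 3.5.** *In Lemma 3.4, suppose that both measures are supported in $[0,1/20]$. Let $f$ be either of them, with Laplace transform $F$, and put*

$$
\Lambda_p(\psi)=\frac1{\|F(z_p)\|}\int\psi(s)\,e^{-z_ps}f(ds).
$$

*Then $\Lambda_p(\psi)-\psi(0)\Lambda_p(1)\to0$ for every polynomial $\psi$. Moreover, for all sufficiently large $p$ and all $k\ge0$,*

$$
\|\Lambda_p(T_k)\|\le C(1+k)\,e^{C\eta\,\omega(k)},\tag{3.4}
$$

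*where $C$ depends only on $M$.*

**Proof.** Property (b) says that $\|\Lambda_p(e^{-w(s-s_p)})\|\le e^{C\varrho|w|}$ for $|w|\le x/4$. Cauchy's estimate in $w$ gives

$$
\|\Lambda_p((s-s_p)^j)\|\le j!\,R^{-j}e^{C\varrho R},\qquad0<R\le x/4.\tag{3.5}
$$

Let $p\to\infty$ and then $R\to\infty$. It follows that the left side tends to $0$ for each $j\ge1$. Since $s_p\to0$ and $\|\Lambda_p(1)\|=1$, this proves the first assertion.

For (3.4), take $p$ so large that $|s_p|\le1/10$, $x\ge100$ and $\|F(z)\|\ge e^{-x/50}$. The case $k=0$ is trivial.

*Case $1\le k\le x/50$.* Expand $T_k$ at $s_p$. Use Lemma 2.3(i), and (3.5) with $R=4ek\le x/4$. This gives

$$
\|\Lambda_p(T_k)\|\le\sum_{j=0}^k2^{-j}e^{C\varrho k}\le2e^{C\varrho k}.
$$

By (3.1), (2.1) and (2.2),

$$
\varrho k\le C\eta\,(n(k)+1)\le C\eta\,(\omega(k)+1).
$$

This proves (3.4) in the first case.

*Case $k>x/50$.* Choose an Ehrenpreis cutoff $\chi_k\in C_c^\infty(-1/10,1/10)$ such that $0\le\chi_k\le1$, $\chi_k=1$ on $[0,1/20]$, and $|\chi_k^{(j)}|\le(Ck)^j$ for $j\le k$ (see [10, Section 1.4]). Put $\psi=\chi_kT_k$. By Leibniz's rule and Lemma 2.3(i), $|\psi^{(k)}|\le(C_1k)^k$ with an absolute constant $C_1$. Hence

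$$
|\hat\psi(\xi)|\le\min\{1,(C_1k/|\xi|)^k\}.
$$

Fourier inversion gives

$$
\Lambda_p(T_k)=\frac1{2\pi}\int_{\mathbb R}\hat\psi(\xi)\,\frac{F(z-i\xi)}{\|F(z)\|}\,d\xi.
$$

Let $R=\max\{eC_1,50\}\,k$, so that $R\ge x$. By (c), the range $|\xi|\le R$ contributes at most $Re^{C\eta\omega(2R)}$. In the remaining range the quotient has norm at most $e^{x/50}\le e^k$, and $\int_{|\xi|>R}|\hat\psi|\le2Re^{-k}$. So that range contributes at most $R$. Now (3.4) follows from (2.2). ∎

**Proof of Theorem 3.1.** Clearly $f*_\Phi g$ is supported in $[a+b,\infty)$. After a translation and a dilation, we may assume that $a=b=0$ and that $\Phi$ is defined on $[-1,1]^2$ and of class $C\{M\}$ near it. Restricting $f$ and $g$ to $[0,1/20]$ does not change $f*_\Phi g$ near $0$. We make this restriction and normalize both total variations to $1$.

Suppose that $f*_\Phi g$ vanishes on $[0,\varepsilon)$ for some $\varepsilon>0$. Its Laplace transform $Z$ then satisfies

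$$
\|Z(z)\|\le Ce^{-\varepsilon\operatorname{Re}z}.\tag{3.6}
$$

Expand $\Phi$ by Lemma 2.3(ii). Choose $\eta$ so small that the coefficient $C\eta$ in (3.4) is at most half the constant $c$ of that lemma. Apply Lemmas 3.4 and 3.5 to $f$ and $g$, with Laplace transforms $F_1$ and $F_2$. Then

$$
\frac{Z(z_p)}{\|F_1(z_p)\|\,|F_2(z_p)|}=\sum_{k,l}c_{kl}\,\Lambda_p^f(T_k)\,\Lambda_p^g(T_l).
$$

For large $p$, the terms are bounded by $C(1+k)(1+l)e^{-c\omega(k)/2-c\omega(l)/2}$, which is summable by (2.1). By Lemma 3.5 and dominated convergence, the sum equals

$$
\Phi(0,0)\,\Lambda_p^f(1)\,\Lambda_p^g(1)+o(1).
$$

Its norm stays bounded away from zero, because $\|\Lambda_p^f(1)\|=|\Lambda_p^g(1)|=1$. Property (a) now gives $\|Z(z_p)\|\ge e^{-o(x_p)}$. This contradicts (3.6), since $\operatorname{Re}z_p\ge3x_p/4$. ∎

### 3.3 Proof of the converse.

We take $g=e^{-P}$ and $f=e^{-P}\cos P$, with a convex function $P$ adapted to $M$. Oscillation makes $f*g$ so much smaller than $|f|*g$ that a correction of class $C\{M\}$ cancels it.

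**Proof of Theorem 3.2.**

*Step 1: the function $P$.* Put $\kappa=10^8$ and

$$
S(x)=\kappa\int_0^\infty\frac{n(t)}{t(t+x)}\,dt.
$$

By (2.1), $s_*:=S(0)$ is finite. So $S$ is a decreasing bijection of $(0,\infty)$ onto $(0,s_*)$. Let $x(s)$ be its inverse. With $x=x(s)$, define

$$
P(s)=\int_s^{s_*}x(r)\,dr,\qquad \ell(s)=x|S'(x)|,\qquad N(s)=x\,\ell(s)=\kappa\int_0^\infty\Big(\frac x{t+x}\Big)^2n(t)\,\frac{dt}t.
$$

Then $P$ is convex and strictly decreasing, and $N$ is decreasing. The last integral shows that

$$
N(s)\ge\tfrac\kappa4\,\omega(x(s)),\qquad N(s)\le4N(s')\quad\text{if }x(s)\le2x(s').\tag{3.7}
$$

In particular, $N(s)\to\infty$ and $\log x(s)=o(N(s))$ as $s\to0$.

For complex $z$ with $|z-x|\le x/10$, the integral formula for $S'$ gives

$$
|S'(z)/S'(x)-1|\le(10/9)^2-1<1/4.
$$

Thus $S$ is injective on this disc. By Rouché's theorem, its image contains $\Delta(s)=\{|\zeta-s|<\ell(s)/20\}$. The real diameter of $\Delta(s)$ lies in $(0,s_*)$. Hence $P$ extends holomorphically to $\Delta(s)$, and there

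$$
|P'+x(s)|\le\frac{x(s)}{10},\qquad \Big|\frac{\ell(s)}{x(s)}P''-1\Big|\le\frac13.\tag{3.8}
$$

These extensions agree on overlapping discs.

Below, $\varepsilon\le1/100$ is a small absolute constant. After $\varepsilon$ is fixed, $s_1<\min\{1,s_*\}/2$ is chosen small enough; in particular $N\ge1$ on $(0,2s_1]$. Put $\ell_*(\sigma)=\min_{[\sigma,2s_1]}\ell$. By (3.8),

$$
|P(\zeta)-P(s)|\le3\varepsilon N(\sigma)\qquad\text{if }\sigma\le s\le2s_1,\quad|\zeta-s|\le2\varepsilon\ell_*(\sigma).\tag{3.9}
$$

*Step 2: the kernel.* For $(s,\theta)\in(0,s_1)^2$ write $s=\tau+y$ and $\theta=\tau-y$. Put

$$
\Theta(\tau,y)=P(\tau+y)+P(\tau-y)-2P(\tau),\qquad
I_{a,b}(\tau)=\int_{-\tau}^\tau e^{-a\Theta(\tau,y)+ibP(\tau+y)}\,dy.
$$

Define

$$
\rho(\tau)=\frac{\int_{-\tau}^\tau e^{-\Theta}\cos P(\tau+y)\,dy}{\int_{-\tau}^\tau e^{-2\Theta}\cos^2P(\tau+y)\,dy}=\frac{2I_{1,1}+2I_{1,-1}}{2I_{2,0}+I_{2,2}+I_{2,-2}}
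$$

and

$$
\Psi(s,\theta)=\rho(\tau)\,e^{-\Theta(\tau,y)}\cos P(s),\qquad\Phi=1-\Psi.
$$

Let $f=e^{-P}\cos P$ and $g=e^{-P}$. Since $P$ is strictly monotone, both extend continuously to $0$, and $0\in\operatorname{supp}f$. We have $f(s)g(\theta)=e^{-2P(\tau)}e^{-\Theta}\cos P(s)$. So the definition of $\rho$ gives

$$
\int_0^t\Phi(t-\theta,\theta)f(t-\theta)g(\theta)\,d\theta=0,\qquad0<t<s_1.\tag{3.10}
$$

It remains to estimate $\Psi$ and its derivatives.

*Step 3: the quotient $\rho$.* Put $c_1=10^{-5}$. Fix $\tau_0\in(0,s_1)$, and write $x,\ell,N$ for the values at $\tau_0$. We claim that $\rho$ extends holomorphically to $|\tau-\tau_0|\le\varepsilon\ell_*(\tau_0)$, with

$$
|\rho(\tau)|\le e^{-c_1N}.\tag{3.11}
$$

Let $d=\ell/100$, and split each $I_{a,b}$ at $|y|=d$. The outer part equals

$$
\int_0^{\tau-d}e^{-a[P(s)+P(2\tau-s)-2P(\tau)]}\big(e^{ibP(s)}+e^{ibP(2\tau-s)}\big)\,ds.
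$$

For complex $\tau$ we integrate along $[0,\tau_0-d]$ and then along the segment to $\tau-d$. This defines a holomorphic function of $\tau$.

To estimate both parts, use

$$
\Theta(\tau,y)=y^2\int_{-1}^1(1-|r|)P''(\tau+ry)\,dr.
$$

If $|\tau-\tau_0|\le d$ and $y=y_1+iy_2$ with $|y_1|\le d$, $|y_2|\le d/2$, then (3.8) gives

$$
\operatorname{Re}\Theta\ge\frac N{\ell^2}\Big(\frac23y_1^2-\frac43y_2^2\Big),\qquad|\Theta|\le\frac{4N}{3\ell^2}|y|^2.\tag{3.12}
$$

By convexity, $\Theta(\tau_0,y)\ge\Theta(\tau_0,d)\ge N/15000$ for real $|y|\ge d$. By (3.8) and (3.9), passing to complex $\tau$ changes the exponents by at most $C\varepsilon N$. So each outer part is at most $Ce^{-N/15000+C\varepsilon N}$ in modulus.

For the inner part with $b\ne0$, replace $[-d,d]$ by the other three sides of a rectangle of height $d/2$, on the side where $by_2\le0$. By (3.8),

$$
\operatorname{Re}\big(ibP(\tau+y)\big)\le-0.9\,x|y_2|+C\varepsilon N.
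$$

On the vertical sides, $\operatorname{Re}\Theta\ge N/30000$. On the horizontal side, $-a\operatorname{Re}\Theta\le N/15000$ and $0.9\,x|y_2|=9N/2000$. Therefore, for small $\varepsilon$,

$$
|I_{a,b}(\tau)|\le Ce^{-N/40000}\qquad(b\ne0).
$$

The inner part of $I_{2,0}$ is holomorphic for $|\tau-\tau_0|\le d$. By (3.12), its modulus is at most $C\ell N^{-1/2}$ there, and its value at $\tau_0$ is at least $c\ell N^{-1/2}$. Both constants are absolute. By the Schwarz lemma, if $\varepsilon$ is small, its modulus for $|\tau-\tau_0|\le\varepsilon\ell$ is at least

$$
\tfrac c2\,\ell N^{-1/2}\ge\frac c{2x}.
$$

Since $\log x=o(N)$, these estimates prove (3.11) when $s_1$ is small.

*Step 4: the derivatives of $\Psi$.* Fix $(s,\theta)\in(0,s_1)^2$, and put $\sigma=\min\{s,\theta\}$. If $x(\sigma)\le2x(\tau)$, then $N(\tau)\ge N(\sigma)/4$ by (3.7). Otherwise, convexity and (3.8) give

$$
\Theta(\tau,y)\ge\int_\sigma^\tau\big(x(r)-x(\tau)\big)\,dr\ge\frac{\ell(\sigma)}{20}\,(0.9-0.5)\,x(\sigma)=\frac{N(\sigma)}{50}.
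$$

In both cases $c_1N(\tau)+\Theta(\tau,y)\ge c_1N(\sigma)/4$.

By (3.9) and (3.11), $\Psi$ is holomorphic on the polydisc of radius $\varepsilon\ell_*(\sigma)$ about $(s,\theta)$. If $15\varepsilon\le c_1/8$, then on this polydisc

$$
|\Psi|\le e^{-c_1N(\sigma)/4+15\varepsilon N(\sigma)}\le e^{-c_1N(\sigma)/8}.\tag{3.13}
$$

Next let $r\in[\sigma,2s_1]$, $j\ge0$ and $A=1+j/N(r)$. By the definition of $\omega$, (2.2) and (3.7),

$$
\frac{j!}{\ell(r)^j}\le\big(Ax(r)\big)^j\le M_j\,e^{\omega(Ax(r))}\le C^{j+1}M_j\,e^{2\omega(x(r))}\le C^{j+1}M_j\,e^{8N(\sigma)/\kappa}.
$$

Take for $r$ a point where $\ell(r)=\ell_*(\sigma)$. Since $8/\kappa\le c_1/16$, Cauchy's estimates and (3.13) give

$$
|\partial^\beta\Psi(s,\theta)|\le C^{|\beta|+1}M_{|\beta|}\,e^{-c_1N(\sigma)/16}.
$$

Thus all derivatives tend to $0$ as $\sigma\to0$. The extension of $\Psi$ by zero to $(-s_1,s_1)^2$ is smooth and satisfies the bounds of $C\{M\}$. By (3.13), $|\Psi|\le1/2$ if $s_1$ is small. A dilation taking $s_1/2$ to $T$ turns (3.10) into the assertion. ∎

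## 4 Optimal Control Problem.

### 4.1 Formulation of the optimal control problem.

We consider (1.1)–(1.3) under the following assumptions.

**Assumption 4.1.** The coefficients $b$ and $\sigma$ take values in $H$ and $\mathcal L_2(\mathbb R^m,H)$. They are progressively measurable and uniformly Lipschitz in $(x,w)\in C_\lambda\times\mathcal U$, and $b(\cdot,0,0)$, $\sigma(\cdot,0,0)$ are square integrable.

The running cost $l$ is progressively measurable and continuous in $(x,w)$. The terminal cost $h$ is $\mathcal F_T$-measurable and continuous on $H$. Moreover,

$$
|l(t,x,w)|\le C(1+\|x\|_\lambda^2+\|w\|^2),\qquad|h(x)|\le C(1+\|x\|^2).
$$

The initial data $\gamma\in C_\lambda$ and $\varphi\in L^2(-\infty,0;\mathcal U)$ are $\mathcal F_0$-measurable, with square integrable norms.

**Assumption 4.2.** The measure $\alpha$ is a nonzero finite signed measure on $[0,\infty)$, and $\delta=\min\operatorname{supp}\alpha<T$. The kernel $K:[0,T]\times[0,\infty)\to\mathcal L(\mathcal U)$ is deterministic, bounded and strongly measurable. It is of class $C\{M\}$ near the segment $[\delta,T]\times\{\delta\}$, and it is invertible on this segment.

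No smoothness of $K$ is required away from the segment.

Write $v_d=w_0+\mathcal Rv$, where $w_0\in\mathcal M^2$ is the contribution of $\varphi$ and

$$
\mathcal Rv(t)=\int_{[0,t]}K(t,\theta)v(t-\theta)\,\alpha(d\theta).
$$

By Minkowski's inequality, $\mathcal R$ is bounded on $L^2(0,T;\mathcal U)$ and on $\mathcal M^2$. By Fubini's theorem, its adjoints on these two spaces are the dual operator and the adapted dual operator of [5]:

$$
\mathcal R^*q(t)=\int_{[0,T-t]}K(t+\theta,\theta)^*q(t+\theta)\,\alpha(d\theta),\qquad\mathcal A^*Q(t)=E_t[\mathcal R^*Q(t)].
$$

Let $\mathcal Sv(t)=\mathbf 1_{\{t\ge\delta\}}v(t-\delta)$ be the point delay, and put

$$
\mathcal W_\delta=w_0+\mathcal S\mathcal M^2.
$$

Since $w_0$ is $\mathcal F_0$-measurable, $\mathcal W_\delta$ consists of the inputs $w\in\mathcal M^2$ that equal $w_0$ on $[0,\delta)$ and for which $w(\cdot+\delta)$ is progressively measurable.

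For $w\in\mathcal M^2$, let $X^w$ and $\mathcal J(w)$ be the state and the cost obtained by putting $w$ in place of $v_d$. Thus $J(v)=\mathcal J(w_0+\mathcal Rv)$. Define

$$
V=\inf_{v\in\mathcal M^2}J(v),\qquad V_\delta=\inf_{w\in\mathcal W_\delta}\mathcal J(w).
$$

The number $V_\delta$ is the value of the problem with point delay $\delta$. It depends on $(K,\alpha)$ only through $\delta$ and the input already committed on $[0,\delta)$.

**Lemma 4.3.** *Under Assumption 4.1, $\mathcal J$ is continuous on $\mathcal M^2$.*

**Proof.** The usual Lipschitz theory (see [5, Section 2.2]) gives a unique solution with $\mathbb E\sup_{[0,T]}\|X^w\|^2<\infty$, and

$$
\mathbb E\sup_{[0,T]}\|X^w-X^{w'}\|^2\le C\|w-w'\|^2.
$$

Also $\|X^w_t-X^{w'}_t\|_\lambda\le\sup_{[0,T]}\|X^w-X^{w'}\|$. Hence, if $w^n\to w$, the arguments of $l$ and $h$ converge in $L^2$. The growth bounds and Vitali's theorem give $\mathcal J(w^n)\to\mathcal J(w)$. ∎

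### 4.2 Reduction to the dead time.

**Lemma 4.4.** *Let Assumption 4.2 hold with $M$ quasi-analytic. Let $v,q\in L^2(0,T;\mathcal U)$ and $0\le r\le T-\delta$.*

(i) *If $\mathcal Rv=0$ a.e. on $[0,r+\delta]$, then $v=0$ a.e. on $[0,r]$.*

(ii) *If $\mathcal R^*q=0$ a.e. on $[r,T]$, then $q=0$ a.e. on $[r+\delta,T]$.*

**Proof.** Extend $K$, $v$ and $q$ by zero for times outside $[0,T]$.

(i) Suppose that $v\ne0$ and $a=\min\operatorname{supp}v<r$. Apply Theorem 3.1 with $f=v$, $g=\alpha$ and $\Phi(s,\theta)=K(s+\theta,\theta)$. It shows that $a+\delta$ belongs to the support of $\mathcal Rv$, a contradiction.

(ii) Suppose that $q\neq0$ and $t_1=\max\operatorname{supp}q>r+\delta$. Take $f(s)=q(-s)$, $g=\alpha$ and $\Phi(s,\theta)=K(-s,\theta)^*$. For $t\in[0,T]$, the density of $f*_\Phi g$ at $-t$ is $\mathcal R^*q(t)$. By Theorem 3.1, the point $t_1-\delta>r$ belongs to the support of $\mathcal R^*q$, a contradiction. ∎

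For a stopping time $\tau\ge0$, let $\mathcal M^2_\tau$ be the space of $v\in\mathcal M^2$ that vanish on $\{t\le\tau\}$.

**Theorem 4.5.** *Let Assumption 4.2 hold with $M$ quasi-analytic. For every stopping time $\tau$, the closure of $\mathcal R\mathcal M^2_\tau$ in $\mathcal M^2$ is $\mathcal S\mathcal M^2_\tau$.*

**Proof.** The process $\mathcal Rv$ vanishes before $\delta$, and $\mathcal Rv(t+\delta)$ depends only on the restriction of $v$ to $[0,t]$. Hence $\mathcal R\mathcal M^2_\tau$ is contained in the closed space $\mathcal S\mathcal M^2_\tau$.

Let $Q\in\mathcal M^2$ be orthogonal to $\mathcal R\mathcal M^2_\tau$. Fix $r\in[0,T-\delta]$ and $A\in\mathcal F_r$ with $A\subset\{\tau\le r\}$. Put $q(t)=\mathbb E[\mathbf 1_AQ(t)]$. If $z\in L^2(0,T;\mathcal U)$ is deterministic and vanishes on $[0,r]$, then $\mathbf 1_Az\in\mathcal M^2_\tau$. Therefore

$$
0=\mathbb E\int_0^T\langle\mathbf 1_A\mathcal Rz,Q\rangle\,dt=\int_0^T\langle z,\mathcal R^*q\rangle\,dt.
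$$

So $\mathcal R^*q=0$ a.e. on $[r,T]$. By Lemma 4.4(ii), $q=0$ a.e. on $[r+\delta,T]$. Thus $Q$ is orthogonal to $\mathcal S(\mathbf 1_A\mathbf 1_{(r,r']}e)$ for all $r'>r$ and $e\in\mathcal U$. For $r>T-\delta$ this holds trivially.

The processes $\mathbf 1_A\mathbf 1_{(r,r']}e$ with $A\in\mathcal F_r$ and $A\subset\{\tau\le r\}$ span a dense subspace of $\mathcal M^2_\tau$. Indeed, one approximates by elementary processes and multiplies them by $\mathbf 1_{\{t>\tau_k\}}$, where $\tau_k\downarrow\tau$ are dyadic stopping times. Hence $Q$ is orthogonal to $\mathcal S\mathcal M^2_\tau$, which proves the theorem. ∎

**Theorem 4.6.** (Value of the problem) *Let Assumptions 4.1 and 4.2 hold with $M$ quasi-analytic. Then*

$$
V=V_\delta.
$$

*Moreover,*

$$
\lim_{R\to\infty}\ \inf_{\|v(t)\|\le R}J(v)=\lim_{\varepsilon\downarrow0}\ \inf_{v\in\mathcal M^2}\big(J(v)+\varepsilon\|v\|^2\big)=V_\delta.
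$$

**Proof.** By Theorem 4.5 with $\tau=0$, the inputs $v_d$ form a dense subset of $\mathcal W_\delta$. Lemma 4.3 gives $V=V_\delta$.

The first limit equals $V$ because bounded controls are dense and $J$ is continuous. The second equals $V$ because the infima over $\varepsilon$ and $v$ can be interchanged. ∎

Thus $V_\delta$ is the exact limit of performance as the constraint or the penalty on the control is relaxed. If $0\in\operatorname{supp}\alpha$, this limit is the value of the problem with no control delay, however little mass $\alpha$ has near $0$.

### 4.3 The pointwise maximum condition.

**Theorem 4.7.** *Let Assumption 4.2 hold with $M$ quasi-analytic. For $Q\in\mathcal M^2$ and a stopping time $\tau$, the following are equivalent:*

(i) *$\mathcal A^*Q(t)=0$ a.e. on $\{\tau<t<T-\delta\}$;*

(ii) *$E_t[Q(t+\delta)]=0$ a.e. on $\{\tau<t<T-\delta\}$.*

*In particular, suppose that a control $u$ satisfies (1.4) with $\mathcal H_v\in\mathcal M^2$, and that $u(t)$ lies in the interior of $U$ on $\{\tau<t<T-\delta\}$. Then*

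$$
E_t[\mathcal H_v(t+\delta)]=0\qquad\text{a.e. on }\{\tau<t<T-\delta\}.\tag{4.1}
$$

*For $U=\mathcal U$ and $\tau=0$, conditions (1.4) and (4.1) are equivalent.*

**Proof.** The process $\mathcal A^*Q$ always vanishes after $T-\delta$. So (i) says that $Q$ is orthogonal to $\mathcal R\mathcal M^2_\tau$, while (ii) says that $Q$ is orthogonal to $\mathcal S\mathcal M^2_\tau$. They are equivalent by Theorem 4.5.

At an interior point of $U$, inequality (1.4) says exactly that $\mathcal A^*\mathcal H_v(t)=0$. This gives the remaining assertions. ∎

### 4.4 Necessity of quasi-analyticity.

We use a scalar LQ problem here and in Section 5. Let $B:[0,T]\to\mathcal U$ be deterministic, bounded and zero on $[0,\delta)$. Take $\varphi=0$ and

$$
dX(t)=\langle B(t),v_d(t)\rangle\,dt,\quad X(0)=1,\qquad J(v)=\frac12\,\mathbb E\Big[\int_0^T\|v_d(t)\|^2dt+X(T)^2\Big].\tag{4.2}
$$

Pathwise minimization shows that the unique minimizer of $\mathcal J$ on $\mathcal W_\delta$ and its cost are

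$$
w^*=-\frac B{1+\|B\|_{L^2}^2},\qquad V_\delta=\frac1{2(1+\|B\|_{L^2}^2)}.\tag{4.3}
$$

**Theorem 4.8.** *Let $M$ be a weight sequence that is not quasi-analytic, and let $\mathcal U=\mathbb R$. There is a pair $(K,\alpha)$ satisfying Assumption 4.2, with $\delta=0$, $1/2\le K\le3/2$ and $\alpha$ having a positive density on $(0,T]$, for which Theorems 4.5–4.7 fail. More precisely, for each $\varepsilon>0$ there is a continuous $B$ such that (4.2) has $V=1/2$ and $V_0<\varepsilon$.*

**Proof.** Take $f,g,\Phi$ from Theorem 3.2. Put

$$
K(t,\theta)=\Phi(T-t,\min\{\theta,T\}),\qquad\alpha(d\theta)=\mathbf 1_{[0,T]}(\theta)g(\theta)\,d\theta,\qquad q(t)=f(T-t).
$$

Then $q\ne0$ and $\mathcal R^*q=0$. So $q$ is orthogonal to $\mathcal R\mathcal M^2$, and the conclusions of Theorems 4.5 and 4.7 fail.

Take $B=cq$ in (4.2). For every control,

$$
X(T)=1+c\int_0^Tv(t)\,\mathcal R^*q(t)\,dt=1.
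$$

Hence $V=1/2$. By (4.3), $V_0\to0$ as $c\to\infty$. ∎

## 5 Application.

We now treat the LQ problem with unconstrained controls. The state equation is

$$
dX(t)=[A(t)X_t+B(t)v_d(t)]\,dt+[C(t)X_t+D(t)v_d(t)]\,dW(t),
$$

with initial data as in Assumption 4.1. The cost is

$$
J(v)=\frac12\,\mathbb E\Big[\int_0^T\big(\|L(t)X_t\|^2+\langle\tilde L(t)v_d(t),v_d(t)\rangle\big)\,dt+\|X(T)\|^2\Big].
$$

The coefficients are uniformly bounded, progressively measurable linear operators, and $A,C,L$ act on $C_\lambda$. We assume uniform convexity in the input: $\tilde L$ is self-adjoint and $\tilde L\ge c_0I$ for some $c_0>0$.

The functional $\mathcal J$ is continuous and quadratic, and $\mathcal J-\frac{c_0}2\|\cdot\|^2$ is convex. So it has a unique minimizer $w^*$ on the closed affine space $\mathcal W_\delta$, and

$$
\mathcal J(w)-\mathcal J(w^*)\ge\frac{c_0}2\|w-w^*\|^2,\qquad w\in\mathcal W_\delta.\tag{5.1}
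$$

**Theorem 5.1.** *Let Assumption 4.2 hold with $M$ quasi-analytic, and put $a=\alpha(\{\delta\})$.*

(i) *The value is $V=\mathcal J(w^*)$. A sequence of controls $v^n$ is minimizing if and only if $v^n_d\to w^*$ in $\mathcal M^2$.*

(ii) *A control $u$ is optimal if and only if $u_d=w^*$. Any two optimal controls agree a.e. on $[0,T-\delta]$.*

(iii) *If $a\ne0$, an optimal control exists. On $[0,T-\delta]$ it is given by the convergent series $u=\sum_{j\ge0}(-\mathcal N)^jy$, where*

$$
y(t)=a^{-1}K(t+\delta,\delta)^{-1}(w^*-w_0)(t+\delta),
$$

$$
\mathcal Nv(t)=a^{-1}K(t+\delta,\delta)^{-1}\int_{(\delta,\,t+\delta]}K(t+\delta,\theta)\,v(t+\delta-\theta)\,\alpha(d\theta).
$$

(iv) *If $a=0$, there is a bounded deterministic $B$ for which problem (4.2) has no optimal control.*

**Proof.** Part (i) follows from Theorem 4.6, (5.1) and continuity of $\mathcal J$. It implies the first assertion of (ii). The second follows from Lemma 4.4(i), applied pathwise with $r=T-\delta$.

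(iii) The equation $u_d=w^*$ is equivalent to $(I+\mathcal N)u=y$ on $[0,T-\delta]$. Use the equivalent norm $\|e^{-\beta t}v\|$. The inverses $K(t+\delta,\delta)^{-1}$ are uniformly bounded, so Minkowski's inequality gives

$$
\|\mathcal N\|\le C\int_{(\delta,\infty)}e^{-\beta(\theta-\delta)}\,|\alpha|(d\theta).
$$

The right side tends to $0$ as $\beta\to\infty$. Hence the Neumann series converges and solves the equation.

(iv) Suppose that (4.2) has an optimal control for every $B\in L^\infty(\delta,T;\mathcal U)$. Take expectations in $u_d=w^*$ and use (4.3). It follows that every such $B$ equals $\mathcal Rv$ for a deterministic $v\in L^2(0,T-\delta;\mathcal U)$. This $v$ is unique by Lemma 4.4(i). The closed graph theorem gives

$$
\|v\|_{L^2}\le C_2\|B\|_{L^\infty}.
$$

Divide $[\delta,T]$ into $k$ intervals $I_1,\dots,I_k$ of length $\Delta=(T-\delta)/k$. Fix a unit vector $e$, and let $v_j$ solve $\mathcal Rv_j=\mathbf 1_{I_j}e$. Apply the last inequality to $\sum_j\pm v_j$, square it, and average over the signs. This gives

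$$
\sum_{j=1}^k\|v_j\|_{L^2}^2\le C_2^2.
$$

By Lemma 4.4(i), $v_j$ vanishes before $\inf I_j-\delta$. So only lags in $[\delta,\delta+\Delta]$ contribute to $\mathcal Rv_j$ on $I_j$, and

$$
\sqrt\Delta=\|\mathcal Rv_j\|_{L^2(I_j)}\le\|K\|_\infty\,|\alpha|([\delta,\delta+\Delta])\,\|v_j\|_{L^2}.
$$

Squaring and summing over $j$, we obtain

$$
T-\delta\le C_2^2\,\|K\|_\infty^2\,|\alpha|([\delta,\delta+\Delta])^2.
$$

Letting $k\to\infty$ shows that $a\ne0$. ∎

**Remark 5.2.** Section 5 of [5] gives the optimal control as $u=-\tilde L^{-1}\mathcal A^*(B^*p+D^*q)$, where $(p,q)$ solves the adjoint equation. That is the optimality condition for a cost containing $\langle\tilde Lv,v\rangle$. The cost posed there contains $\langle\tilde Lv_d,v_d\rangle$, and for it (1.4) reads

$$
\mathcal A^*(\tilde Lu_d+B^*p+D^*q)=0.
$$

Under the assumptions of Theorem 5.1, Theorem 4.7 turns this into

$$
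u_d(t)=-\big(E_{t-\delta}[\tilde L(t)]\big)^{-1}E_{t-\delta}\big[B(t)^*p(t)+D(t)^*q(t)\big],\qquad\delta<t<T.
$$

Thus the adjoint processes determine the delayed input, and a control that produces this input need not exist. For example, take (4.2) with $\mathcal U=\mathbb R$, $K=B=1$ and $\alpha(d\theta)=e^{-\theta}d\theta$. Then $w^*\equiv-1/(1+T)$, whereas every $v_d$ is continuous with $v_d(0)=0$. The value $1/(2+2T)$ is not attained.

## 6 Conclusion.

We have extended Titchmarsh's theorem to nondegenerate quasi-analytic kernels and shown that it fails in every other class of Definition 2.1. For unconstrained controls acting through a deterministic kernel of this kind, the left end of the support of the delay measure settles the main questions. Together with the input already committed, its position determines the value. It also reduces the maximum condition to a pointwise one. The presence of an atom there decides whether all uniformly convex LQ problems are solvable.

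Several questions remain open. We give no rate for the limits in Theorem 4.6, and we do not compute the value for a fixed bounded control set. Random kernels are not covered. It would also be useful to know, for a given measure $\alpha$, the least regularity of the kernel under which the support theorem holds.
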